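# Square-Root Tables for Decentralized Optimal Equilibrium Learning Over Sparse Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Networked-DOEL dynamics of Kiremitci and Sayin, $n$ agents select an equilibrium by relaying tables of content/discontent signals over independent $G(n,p)$ networks. A table has $n$ rows and $m$ columns. We ask how short a column can be when columns are relayed separately and no agent may ever mistake a phase for a unanimous one. For known $n$ and $p\ge 1/n$, we construct a rule with polylogarithmic depth $m$ and $\tilde O(p^{-1/2})$ bits per column that detects unanimity with probability at least $1-1/n$. When the depth and the mean degree are polylogarithmic, its $\tilde O(\sqrt n)$ entries are optimal, up to logarithmic factors, among rules that list sets of content agents from a family of polylogarithmic overlap. In the same regime, rules that exchange and deduce arbitrary propositions about the signals need $\tilde\Omega(n^{1/4})$ bits. At fixed depth and polynomially small $p$, every encoding needs polynomially many bits. Below these sizes, the exploration length is $\exp(n^{\Omega(1)})$.

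## I. INTRODUCTION

Selecting a good equilibrium requires agents to combine information that none of them holds alone. Payoff-based dynamics do this through the game itself, under interdependence conditions and with asymptotic guarantees [4], [5]. Binary messages can relax those conditions [6]. With reliable broadcast, randomized content/discontent signals also give finite-time guarantees [2], [3]. In these decentralized optimal equilibrium learning (DOEL) dynamics, each agent counts the phases in which everyone was content.

Kiremitci and Sayin [1] carry this mechanism over to dynamic Erdős–Rényi networks. Their agents relay the signals of all $n$ agents from the last $m$ phases. Their analysis bounds the probability that a complete column arrives from below by
$$q_m=(1-(1-p)^m)^{n-1}.$$
A single bit has thus grown into an $n\times m$ table, and $q_m\le(mp)^{n-1}$ is very small for short windows over sparse networks. They remark that the table can be reduced.

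This paper studies how far it can be reduced. The analysis in [1] counts a phase only when it really was unanimous. We keep this property, call it *soundness*, and obtain the following results for rules that relay each column separately.

(i) For known $n$ and $p\ge1/n$, a sound rule with polylogarithmic depth and $\tilde O(p^{-1/2})$ bits per column detects unanimity with probability at least $1-1/n$ (Theorem 1).

(ii) Suppose that $m$ and $np$ are polylogarithmic. Rules that list sets of content agents from a family of polylogarithmic overlap need $\tilde\Omega(\sqrt n)$ entries, which matches (i). Rules that exchange and deduce arbitrary propositions about the signals need $\tilde\Omega(n^{1/4})$ bits (Theorem 2 and Corollary 1).

(iii) For $p=n^{-\gamma}$ and fixed $m\ge2$, every sound rule needs $n^{\min\{\gamma/(m-1),\,1/m\}-o(1)}$ bits to detect unanimity with probability $1/n$. This holds for any encoding and any amount of memory (Theorem 3).

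These questions are related to information dissemination over unreliable networks. All-to-all protocols [7]–[9] deliver the whole column. An agent receives about $mnp$ messages, so this takes on the order of $1/(mp)$ bits per message. At polylogarithmic depth, our construction uses about the square root of that. Gossip aggregation [10] and the AND protocol of [7] use short messages but may return a wrong answer. Deterministic algorithms for dynamic networks [11], [12] rely on a promise of connectivity, which $G(n,p)$ does not give.

Several ideas below have precedents. Restricting what messages may express is in the spirit of token-forwarding lower bounds [11]. Birthday collisions between clouds of informed agents underlie the square-root bounds for leader election in [13]. Serving many requirements from one random set is the idea behind robust sunflowers [14], and we use it through the theorem of Park and Pham [15].

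Section II formulates the problem, and Section III presents the new relay rule. Section IV contains the results and their proofs. Section V lists what remains open.

## II. PROBLEM FORMULATION

Agents $\mathcal N=\{1,\dots,n\}$ repeatedly play a finite game. In each exploration phase $k$, they draw a profile $a_{(k)}$ uniformly at random. Agent $i$ then generates a signal $s^i_{(k)}\in\{0,1\}$, where $1$ means content. The signal is $0$ if its action is not an approximate best response. Otherwise it is $1$ with a probability that increases with its payoff. We need only the following consequence of Assumptions 1 and 2 of [1], where $a^*$ is the optimal effective equilibrium defined there.

*Assumption 1.* The pairs $(a_{(k)},s_{(k)})$ are i.i.d. and independent of the networks and of the coins used for relaying. With $\theta(a):=\Pr(a_{(k)}=a,\ s_{(k)}=\mathbf 1)$, we have
$$\zeta:=\theta(a^*)-\sum_{a\ne a^*}\theta(a)>0.$$

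Each phase has an independent undirected $G(n,p)$ network, with $0<p<1$. Agents know $n$, $p$ and their own indices.

*Definition 1 (Relay rule).* A relay rule of depth $m$ and height $b$ processes the signals of one phase in $m$ rounds, one per phase. In each round, an agent sends the same $b$-bit message to all its neighbors. The message depends on its signal, its private coins and what it has received in earlier rounds. It then receives its neighbors' indices and messages. After round $m$, it may *endorse* the phase.

A separate copy of the rule runs for each phase, so a table has $mb$ bits. The rule is *sound* if, for all networks and coin values, an agent endorses only when all signals are $1$. The *access probability* $q^i$ is the probability that agent $i$ endorses when all signals are $1$. We write $q:=\min_i q^i$.

*Remark 1.* The polling step printed in [1] skips missing entries, so it is not sound. The proof in [1] counts only complete columns, and we take that version as the baseline. Soundness matters because true endorsements can be arbitrarily rare under the assumptions of [1], so even rare false ones can outnumber them.

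Two of our lower bounds concern the following classes.

*Definition 2 (Declarative rule).* Such a rule has a *vocabulary* $\mathcal F$ of nonempty subsets of $\mathcal N$. A message contains at most $\rho$ *entries* from $\mathcal F$, together with arbitrary control bits. An agent *knows* $j$ if it is $j$ and is content, or if $j$ belongs to an entry it has received. It may send an entry only if it knows all its members, and it may endorse only if it knows all agents. The *overlap* $\Delta$ is the largest number of sets in $\mathcal F$ that contain one agent.

Declarative rules are sound. The baseline is declarative, with singleton entries, $\Delta=1$ and $\rho=n$.

*Definition 3 (Deductive rule).* In such a rule, each message, given its sender and round, denotes an arbitrary proposition about the signal vector. An agent may send a proposition only if it follows from its own signal and the propositions it has received. It may endorse only if unanimity follows in the same way.

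Throughout, $C$ denotes a sufficiently large absolute constant that may change between occurrences. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

## III. OPTIMAL EQUILIBRIUM LEARNING WITH SHORT TABLES

### A. DOEL Dynamics With a Sound Relay

After $K$ columns have been processed, each agent commits to the action it played most often in the phases it endorsed. The access probability determines how large $K$ must be. Let $\bar\theta:=\sum_a\theta(a)$.

*Proposition 1. Suppose that Assumption 1 holds and the relay rule is sound, with $q>0$.*

*(i) If $K\le1/(2q\bar\theta)$, then there is an agent that endorses no phase with probability at least $1/2$.*

*(ii) For $T\ge2$, if $K\ge m\lceil4\bar\theta\ln(nmT)/(q\zeta^2)\rceil$, then the agents commit to $a^*$ with probability at least $1-1/T$.*

*Proof.* Agent $i$ endorses $Kq^i\bar\theta$ phases in expectation, which gives (i).

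For (ii), let $Y_k$ be $1$ if agent $i$ endorses phase $k$ and $a_{(k)}=a^*$. Let it be $-1$ if the agent endorses and $a_{(k)}\ne a^*$, and $0$ otherwise. With $\beta=\zeta/(2\bar\theta)$,
$$\mathrm E\,e^{-\beta Y_k}\le1-\beta q^i\zeta+\beta^2q^i\bar\theta\le e^{-q\zeta^2/(4\bar\theta)}.$$
As in [1], the $Y_k$ within one residue class modulo $m$ are independent. Each class therefore has a nonpositive sum with probability at most $1/(nmT)$. If all sums are positive for all agents, they commit to $a^*$. ∎

### B. Pooled Relay Dynamics

We divide the agents into groups of size roughly $p^{-1/2}$. Once one agent knows a whole group, a single entry can stand for it. The difficulty is to collect a group when few agents can carry information about it.

Our agents merge partial lists when they happen to hear two of them. A merge doubles the relative error in the number of carriers, and no agent observes that number. We therefore pool all lists of a group and merge them regardless of their contents. The pool is large enough for its fluctuations to stay small through all the doublings.

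*Parameters.* Let $L$ be a power of two with $\log_2n\le L<2\log_2n$. A *step* consists of $\tau=\lceil2L^8/(np)\rceil$ rounds in which messages are repeated. The links of a step form a $G(n,r)$ network, where for large $n$
$$r=1-(1-p)^\tau\ge\max\{p,\ L^8/n\}.$$
If $r\ge L^{-12}$, set $g=1$. Otherwise, let $H$ be the largest integer with $4^HL^6\le1/(16r)$, and set
$$M=4^HL^6,\qquad g=2^H/L^2. \tag{1}$$
In this case $g$ is a positive integer, $H\le L/2$, $1/64<Mr\le1/16$ and $g=\Theta(r^{-1/2}L^{-5})$.

Partition $\mathcal N$ into $\lceil n/g\rceil$ *groups* of size at most $g$. The vocabulary consists of the singletons and the groups. Also partition $\mathcal N$ into *teams* with sizes between $\lceil CL/r\rceil$ and twice that number. Assign the groups evenly to the teams.

*Carrier processes.* A process has a set of *carriers*. Each carrier sends a tag that names the process and a list of singleton entries. For $d\in\{1,2\}$, let
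$$\psi_d(x)=(n-x)\binom xd r^d(1-r)^{x-d}.$$
In a *$d$-step from nominal size $x$ to nominal size $x'$*, every non-carrier that hears exactly $d$ carriers becomes a carrier with probability $\alpha=x'/\psi_d(x)$. Its list is the union of the lists of these $d$ *parents*. The old carriers drop out. A *doubling step* is a 1-step from $x$ to $2x$. Processes run in parallel with independent coins.

> **Algorithm 1: Pooled relay of one column**
>
> Repeat the following attempt $6L$ times.
>
> 1. *Spread.* Each content agent $j$ starts a process as its only carrier, with list $\{j\}$. Apply a 1-step from $1$ to $L^6$, then doubling steps up to $M/g$.
> 2. *Seed.* The carriers of these processes transmit once more and drop out. For each group, every agent independently becomes a carrier of a new process with probability $M/n$. The list of such a *seed* consists of the group members that it carried or heard of in this step. It may be empty.
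> 3. *Merge.* For $h=1,\dots,H$, apply to each group process a 2-step from $M2^{1-h}$ to $M4^{-h}$, followed by $h$ doubling steps.
> 4. *Report.* Each final carrier whose list is its whole group sends that group as one entry.
>
> Then, for $CL$ steps, each agent sends all the groups assigned to its team that it knows in full. Finally, it endorses if it knows all agents.
>
> If $r\ge L^{-12}$, replace the attempts by one step in which each content agent sends its singleton.

A message that would exceed the height in Theorem 1 is replaced by an empty message.

## IV. ANALYTICAL RESULTS

### A. Square-Root Tables Suffice

*Theorem 1. For all sufficiently large $n$ and all $p\ge1/n$, Algorithm 1 is a declarative rule with overlap at most $2$ and*
$$b=O\big(p^{-1/2}\log^8n\big),\qquad m=O\Big(\log^3n+\frac{\log^{11}n}{np}\Big).$$
*When all signals are $1$, all agents endorse with probability at least $1-1/n$.*

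The exploration length in Proposition 1(ii) is then within a polylogarithmic factor of its value for reliable broadcast, where $m=q=1$. Unlike the baseline, the algorithm uses the value of $p$.

*Proof.* The rule is declarative by construction and takes $O(L^3)$ steps. Let all signals be $1$. We analyze the rule without truncation and show that truncation is unlikely.

Here "w.h.p." means with probability at least $1-n^{-6}$. We use it for $O(n^2L^3)$ events. By Chernoff's bound, a sum of independent variables in $[0,u]$ with total mean $\mu$ is at most $2\mu+CLu$ w.h.p. The first three parts of the proof concern the case $r<L^{-12}$.

*Carrier counts.* For $d\le x\le M$, we have $\psi_d(x)\ge n(xr)^d/C$. Hence $\alpha\le CL^6/(nr)$ in the first spreading step. In all other steps, including seeding, $\alpha\le C/(nr)$. In particular,
$$\alpha\le C/L^2<1. \tag{2}$$

Given $X$ carriers, the next count $X'$ is binomial with mean $x'\psi_d(X)/\psi_d(x)$, because distinct non-carriers use distinct links. Moreover,
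$$\frac{\mathrm d\ln\psi_d(y)}{\mathrm d\ln y}=d+\frac{d-1}{y-1}-\frac y{n-y}+y\ln(1-r).$$
For $L^6/2\le y\le2M$, this lies in $[0,1]$ when $d=1$ and in $[0,2(1+1/L)]$ when $d=2$. Let $\delta=|\ln(X/x)|$. As long as $\delta\le1/2$, Chernoff's bound gives, w.h.p.,
$$\delta'\le\big(2(1+1/L)\big)^{d-1}\delta+C\sqrt{L/x'}. \tag{3}$$
The first spreading step and the seeding step contribute only the last term.

Say that a group process is at *level* $h$ after $h$ of its 2-steps. At this level, its nominal size is at least $4^{H-h}L^6$. The last term of (3) is thus at most $C2^{h-H}L^{-5/2}$, and later steps multiply it by at most $2\cdot2^{H-h}$. There are at most $L^2$ steps, so $\delta=O(L^{-1/2})$ throughout. The same bound holds for the spreading processes, which have no 2-steps. All counts therefore stay within a factor $2$ of their nominal sizes.

*Coverage.* Fix a group and an attempt. Condition on all carrier sets of the group process, with counts as above. The parent sets of the carriers are then independent and uniform.

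Unfold the ancestry of one final carrier into a tree with $2^H$ leaves, and reveal it backward in time. Discard a node, together with its ancestors in the tree, if it is the same agent as a retained node of the same generation. A generation at level $h$ has at most $2^{H-h}$ nodes, drawn from at least $4^{H-h}L^6/2$ carriers. Each revealed node is thus discarded with probability at most $4L^{-6}$, and each leaf is lost with probability at most $4L^{-4}$. By Markov's inequality, with probability at least $3/4$ the carrier descends from a set $S$ of at least $2^{H-1}$ distinct seeds.

The merging steps ignore the lists, so $S$ is independent of the links of the seeding step. In that step, each group member $j$ has at least $M/(2g)$ carriers. If one of them lies in $S$, then $j$ is in the final list. Otherwise, $j$ is missing with probability at most
$$(1-r)^{2^{H-1}M/(2g)}\le e^{-L^2/256}.$$
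Thus an attempt reports the group with probability at least $1/2$. The attempts are independent, so the group is reported at least once w.h.p.

*Message sizes.* Count tags and list entries as items. Consider any collection of processes. Suppose that they occupy at most $W$ items in each message and $\Sigma$ items in total. Suppose also that one process never occupies more than $u$ items in a message.

W.h.p., an agent holds or receives at most $2r\Sigma+CLW$ of these items. It joins each process for which it is eligible independently with probability $\alpha$. Its next message therefore has, w.h.p., at most
$$2\alpha(2r\Sigma+CLW)+CLu\le4\alpha r\Sigma+W/2+CLu \tag{4}$$
such items, by (2). In the seeding step, the new tags add $2\alpha\lceil n/g\rceil=O(M/g)$ to this bound.

First apply (4) to the spreading processes of one group. Here $u=2$ and $r\Sigma\le1$, so a bound $W=O(L)$ is preserved. Each seed list therefore has $O(L^2)$ entries, and each list at level $h$ has $O(2^hL^2)$ entries.

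Now apply (4) to all processes, with $u=g+1$. A group has at most $2M2^{-h}$ carriers at level $h$, so $\Sigma=O(nL^2M/g)$ at every step. Hence $\alpha r\Sigma=O(L^2M/g)$. This also holds in the first spreading step, where $\Sigma=2n$. Since $Lg\le M/g$, a bound
$$W=O(L^2M/g)=O(r^{-1/2}L^7)$$
is preserved. Each item takes $O(L)$ bits, and $r\ge p$.

*Dissemination.* In any step, an agent has a neighbor in every team w.h.p. Every reported group therefore reaches its team.

Suppose that $x$ members of a team of size $y$ know the group, where $1\le x\le y/2$. The number of further members that hear one of them is binomial, with mean at least
$$(y/4)\min\{xr,1\}\ge\max\{x/2,\ CL/4\}.$$
Thus $x$ grows by a factor of at least $5/4$ w.h.p. After $O(L)$ steps, half of the team knows the group. One step later, every agent knows it w.h.p.

A team is assigned $O(1+L/(rg))$ groups. This is $O(r^{-1/2}L^7)$ for both choices of $g$. A union bound completes the proof. ∎

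### B. Lower Bounds for Declarative and Deductive Rules

The next theorem shows that shorter tables have a very small access probability. It places no restriction on memory, control bits or the way entries are chosen.

*Theorem 2. Consider a declarative rule with at most $\rho$ entries per message, vocabulary $\mathcal F$ and overlap $\Delta$. Let $\ell=\lceil\ln(n|\mathcal F|)\rceil$ and $D=1+mnp$. If*
$$C\rho^2\ell^3D^2\min\{\Delta,\ \rho\ell\ln n\}\le n, \tag{5}$$
*then every agent $i$ has*
$$q^i\le2\exp\Big(-\frac n{12\rho\ell\ln n}\Big).$$

*Proof.* Let all signals be $1$ and fix the coins. Add $\mathcal N$ to the vocabulary, and treat endorsement by $i$ as sending this entry after round $m$. Set
$$\sigma=3\ell,\qquad N_1=16m\rho\sigma,\qquad N_2=\lceil56D\rho\sigma\rceil.$$
In Case A, where $\Delta\le\rho\ell\ln n$, set $\lambda=16\sigma(\Delta+1)$. In the remaining Case B, set $\lambda=\lceil4\rho\sigma^2\ln n\rceil$. Condition (5) ensures that $\ln n\ge14$, $\sigma\le n/8$, $\lambda\le n$ and
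$$\lambda N_1N_2\,p\le e^{-9}. \tag{6}$$

We will show that endorsement forces many small sets of little-known agents to be gathered in one place. Gathering them requires many unlikely links.

*Bookkeeping.* Every agent starts as *fresh* and as its own only *holder*. In each round, we first process all entries in a fixed order. An entry $F$ has a *residual* $R$, and is *large* if $|R|>\lambda$. The residual is defined as follows.

- In Case A, $R=F$, unless $F$ has already occurred as a large entry, in which case $R=\varnothing$.
- In Case B, $R$ is $F$ minus the union of all earlier large entries.

Split $R$, in increasing order, into $\lceil|R|/\lambda\rceil$ *chunks* of size at most $\lambda$. Then apply these operations.

1. While some chunk has at least $\sigma$ fresh members, retire its first $\sigma$ fresh members and record them as a *bundle*.
2. If the entry is large, retire the rest of $R$.
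3. Otherwise, say that the sender *lists* the remaining fresh members, of which there are fewer than $\sigma$. Retire any agent that has now been listed $N_1$ times.

Next, expose the pairs of this round one at a time. When a link is present, each endpoint becomes a holder of every still-fresh agent listed by the other. Retire an agent as soon as it has $N_2$ holders.

All members of a large entry are retired, so the fresh members of any entry lie in its residual. By induction over rounds, anyone who knows a fresh agent is one of its holders.

*Endorsement creates many bundles.* The total number of links has mean at most $nD/2$. It exceeds $3nD$ with probability at most $2^{-3nD}$. Suppose that it does not, and that $i$ endorses.

The large residuals have total size at most $n(\Delta+1)$ in Case A and at most $n$ in Case B. Operation 2 retires at most $2\sigma|R|/\lambda$ agents from each, hence at most $n/8$ in total.

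There are at most $2nm\rho\sigma$ listings, so operation 3 retires at most $n/8$ agents. Each link creates at most $2\rho\sigma$ agent–holder pairs. There are thus at most $7nD\rho\sigma$ such pairs, and the limit $N_2$ retires at most $n/8$ agents.

After the final entry $\mathcal N$, fewer than $\sigma\le n/8$ agents remain fresh. Hence there are at least $n/(2\sigma)$ bundles, and they are disjoint.

*Bundles require unlikely links.* Fix a set $B$ of $\sigma$ agents. Call an exposure a *$B$-trial* if one endpoint lists a member of $B$ in that round and the other already holds a member of $B$. Whether an exposure is a trial is determined before it takes place. There are at most $\sigma^2N_1N_2$ trials for $B$, and a trial *succeeds* if its link is present.

If $B$ becomes a bundle, at least $\sigma-1$ of its trials succeed. To see this, consider the graph on the holders of members of $B$, formed by the links across which those members were passed while fresh. It starts with $\sigma$ isolated vertices. Each added link either attaches a new vertex or is a successful trial. When the bundle is recorded, its sender holds all of $B$, so the original vertices are connected.

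Choose $\sigma-1$ successful trials for each bundle. One link is chosen for at most $2\rho\sigma$ bundles, since the bundles are disjoint.

Now select bundles one at a time, each sharing at most $\sigma/\ln n$ chosen links with those selected earlier. After $z'$ selections, at most $2z'\rho\sigma\ln n$ bundles violate this condition. We can therefore select
$$z=\Big\lceil\frac n{4\rho\sigma^2\ln n}\Big\rceil$$
bundles. Since $\sigma\ge\ln n$, they have at least $y=z\sigma(1-2/\ln n)\ge6z\sigma/7$ distinct successful trials.

For fixed sets $B_1,\dots,B_z$, the number of distinct successful trials is stochastically dominated by $\mathrm{Bin}(z\sigma^2N_1N_2,p)$. By Chernoff's bound and (6), it reaches $y$ with probability at most
$$(2e\sigma N_1N_2p)^y\le\Big(\frac{e^{-7}\sigma}\lambda\Big)^y\le\Big(\frac{e^{-4}\sigma}\lambda\Big)^{z\sigma}. \tag{7}$$
The last inequality uses $(\lambda/\sigma)^{2/\ln n}\le e^2$.

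*Counting the possible bundles.* In Case A, the vocabulary determines all possible chunks. In Case B, they are determined once we fix the ordered sequence of large entries. That sequence has length at most $n/\lambda\le z$, so it has at most $(|\mathcal F|+2)^z\le e^{z\sigma}$ possible values.

In Case A, and for each sequence in Case B, there are at most $n^2(|\mathcal F|+1)\le e^\sigma$ possible chunks. Each has at most $(e\lambda/\sigma)^\sigma$ subsets of size $\sigma$. Hence there are at most $(e^3\lambda/\sigma)^{z\sigma}$ possible tuples $(B_1,\dots,B_z)$. Together with (7), this gives
$$q^i\le2^{-3nD}+e^{-z\sigma}\le2\exp\Big(-\frac n{12\rho\ell\ln n}\Big).\qquad∎$$

*Corollary 1. Let $m$ and $np$ be bounded by fixed powers of $\log n$. The following hold for a constant $c$ that depends only on the exponents involved.*

*(i) A declarative rule with polylogarithmic overlap and $\rho\le\sqrt n/\log^cn$ has $q\le\exp(-n^{1/2-o(1)})$.*

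*(ii) A deductive rule with $b\le n^{1/4}/\log^cn$ has $q\le\exp(-n^{3/4-o(1)})$.*

*Proof.* In (i), $|\mathcal F|\le n\Delta$, so $\ell=O(\log n)$ and (5) holds.

For (ii), associate with each proposition $\phi$ the set $F(\phi)$ of agents $j$ such that $\phi$ is false when $j$ alone is discontent. Consider an execution with all signals equal to $1$, and an agent $v$. Suppose that $j\ne v$ lies in none of the sets associated with the messages that $v$ has received. Then the signal vector in which only $j$ is discontent satisfies all premises of $v$. Consequently $v$ cannot endorse, and it cannot send any $\phi$ with $j\in F(\phi)$.

On such executions, the rule is therefore declarative with $\rho=1$ and $|\mathcal F|\le nm2^b$. Thus $\ell=O(b+\log n)$, and (5) follows from $C\ell^4D^2\ln n\le n$. ∎

Theorem 1 and Corollary 1(i) show that the necessary number of entries in this class is $\sqrt n$, up to logarithmic factors, when $1\le np\le\mathrm{polylog}\,n$ and the depth is a sufficiently large power of $\log n$.

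### C. A Lower Bound for All Sound Rules

For $p=n^{-\gamma}$ with $0<\gamma<1$, full tables reach all agents within a constant number of rounds with high probability [16]. The next theorem shows that no encoding makes them polylogarithmic at such a depth.

*Theorem 3. Consider any sound relay rule and an agent $i$ with $q^i>0$. Let $\Lambda=5m\big(b+\log_2(2nm/q^i)\big)$. Then*
$$n\le\Lambda^m+Cnp\log^2n\cdot\Lambda^{m-1}. \tag{8}$$
*In particular, for $p=n^{-\gamma}$ with fixed $\gamma>0$ and fixed $m\ge2$,*
$$b+\log_2(1/q^i)\ge n^{\min\{\gamma/(m-1),\,1/m\}-o(1)}.$$

For such $p$, inequality (8) also shows that polylogarithmic height and $q\ge1/n$ require depth $\Omega(\log n/\log\log n)$.

We will rewire an endorsing execution, from the last round to the first, so that few agents take part in it. The following lemma supplies the new links. Let $\mu_p$ be the law of a random subset that contains each element independently with probability $p$.

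*Lemma 1. Let $\mathcal A_1,\dots,\mathcal A_k$, with $k\le n$, be nonempty families of subsets of a set $V$ with $|V|\le n$. There are a set $S\subseteq V$ with $|S|\le Cnp\log^2n$ and members $X_v\in\mathcal A_v$ such that*
$$|X_v\setminus S|\le2+\log_2\big(1/\mu_p(\mathcal A_v)\big)\quad\text{for all }v.$$

*Proof.* We may assume $p\le1/2$, since otherwise $S=V$ works. An increasing family $\mathcal U$ is *$\beta$-small* if there is a family $\mathcal C$ with $\sum_{Y\in\mathcal C}\beta^{|Y|}\le1/2$ such that every member of $\mathcal U$ contains a member of $\mathcal C$. Park and Pham [15] proved that if $\mathcal U$ is not $\beta$-small, then a random subset of density $\min\{1,C\beta\log n\}$ belongs to $\mathcal U$ with probability at least $1/2$.

Fix $v$ and let $x=1+\lceil\log_2(1/\mu_p(\mathcal A_v))\rceil$. Let $\mathcal U_v$ consist of the sets that contain all but at most $x$ elements of some member of $\mathcal A_v$.

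Suppose that $\mathcal U_v$ is $2p$-small, as witnessed by $\mathcal C$. From any $X\in\mathcal A_v$, we can remove disjoint members of $\mathcal C$ one at a time until more than $x$ elements are gone. A union bound over these disjoint subfamilies gives
$$\mu_p(\mathcal A_v)\le2^{-x}\prod_{Y\in\mathcal C}\big(1+(2p)^{|Y|}\big)\le2^{-x}e^{1/2}<\mu_p(\mathcal A_v),$$
which is impossible.

The theorem of Park and Pham therefore applies with $\beta=2p$. The union of $\lceil\log_2(4n)\rceil$ independent random subsets of the stated density lies in every $\mathcal U_v$ with probability at least $3/4$. By Markov's inequality, it has the required size with probability at least $1/2$. ∎

*Proof of Theorem 3.* Let all signals be $1$, and fix coins for which $i$ endorses with probability at least $q^i$. Regard endorsement as a message of $i$ in round $m+1$. We call the execution on the random networks the *actual* one.

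*Plans.* A *plan after round $t$* consists of sets
$$W_{t+1}\supseteq\dots\supseteq W_{m+1}=\{i\}$$
and, for each $\tau>t$, a planned round-$\tau$ message for every agent in $W_\tau$. The last planned message is endorsement.

For $v\in W_{t+1}$, call a set $X_t\subseteq\mathcal N\setminus W_{t+1}$ *admissible* if there exist sets $X_\tau\subseteq W_\tau\setminus W_{\tau+1}$, for $t<\tau\le m$, such that $v$ sends all its planned messages under the following conditions.

- Before round $t$, it receives what it actually received.
- In each round $\tau\ge t$ with $v\in W_{\tau+1}$, its neighbors are $X_\tau$ together with its actual neighbors in $W_{\tau+1}$.
- These neighbors send their actual messages in round $t$ and their planned messages afterward.

Let $\mathcal A_v$ be the family of admissible sets. The plan is *valid* if, for every $v\in W_{t+1}$, the actual round-$t$ neighborhood of $v$ outside $W_{t+1}$ is admissible.

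*Valid plans have many admissible sets.* Fix a plan with $|W_{t+1}|=k$. The families $\mathcal A_v$ do not depend on the round-$t$ links that leave $W_{t+1}$. Those links give the agents in $W_{t+1}$ independent neighborhoods with law $\mu_p$. Conditionally on all other links, the plan is therefore valid with probability $\prod_v\mu_p(\mathcal A_v)$.

For given $t$ and $k$, there are at most $(nm2^{mb})^k$ plans. A union bound shows that, except with probability $m\sum_{k\ge1}(q^i/4m)^k<q^i$, every valid plan satisfies
$$\prod_{v\in W_{t+1}}\mu_p(\mathcal A_v)\ge\Big(\frac{q^i}{4nm^22^{mb}}\Big)^{k}\ge2^{-2k\Lambda/5}. \tag{9}$$
Fix an actual execution with this property in which $i$ endorses.

*Extending a plan backward.* The plan after round $m$ is valid, because $i$ endorses. Given a valid plan after round $t$, apply Lemma 1 to obtain admissible sets $X_t^v$. Put
$$W_t=W_{t+1}\cup\bigcup_{v\in W_{t+1}}X_t^v,$$
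and take the actual round-$t$ messages of these agents as their planned ones. By (9) and $\Lambda\ge5$,
$$|W_t|\le\Lambda|W_{t+1}|+Cnp\log^2n. \tag{10}$$

If $t\ge2$, this is a valid plan after round $t-1$. Indeed, the actual neighborhoods in round $t-1$ produce the actual messages in round $t$. For $v\in W_{t+1}$, the set $X_t^v$ and the later sets that witness its admissibility produce the remaining planned messages. Continue until $W_1$ is defined.

*The rewired execution.* The last extension gives every $v\in W_2$ a sequence of sets $X_1^v,X_2^v,\dots$ that produces all its planned messages. In round $\tau$, keep the actual links inside $W_{\tau+1}$, join each $v\in W_{\tau+1}$ to $X_\tau^v$, and include no other links.

The sets $X_\tau^v$ lie outside $W_{\tau+1}$. Each agent in $W_{\tau+1}$ therefore has exactly its prescribed neighbors in this undirected network. By induction on $\tau$, all planned messages are sent, and $i$ endorses.

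Agents outside $W_1$ are isolated in every round. If there were such an agent, we could change its signal to $0$ and $i$ would still endorse. Soundness thus forces $|W_1|=n$. Iterating (10) from $|W_{m+1}|=1$ gives (8). ∎

## V. CONCLUSION

The $n$ rows of a Networked-DOEL table can be replaced by $\tilde O(p^{-1/2})$ bits at polylogarithmic depth, with no false endorsements and almost no missed ones. In networks of polylogarithmic mean degree, this size is optimal up to logarithmic factors for declarative rules of polylogarithmic overlap.

The other bounds are not known to be tight. For deductive rules in that regime, a gap remains between $n^{1/4}$ and $n^{1/2}$. For denser networks, we have not matched $p^{-1/2}$ from below at polylogarithmic depth. For unrestricted sound rules, Theorem 3 excludes polylogarithmic height only at depth $o(\log n/\log\log n)$. All the lower bounds concern the relay of DOEL signals and do not cover every learning algorithm. They also require short windows, since at depth $C\log n/p$ each agent hears every other agent directly with high probability, and one bit suffices.
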